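\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{remark}[theo]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\En}{\mathbf E}
\newcommand{\Pn}{\mathbf P}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\SN}{\mathbb S_N}
\newcommand{\BJ}{\mathbf J}
\newcommand{\BA}{\mathbf A}
\newcommand{\BB}{\mathbf B}
\newcommand{\BX}{\mathbf X}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bn}{\mathbf n}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}
\newcommand{\ba}{\mathbf a}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\boldsymbol\sigma}
\newcommand{\bxi}{\boldsymbol\xi}
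\newcommand{\hx}{\widehat{\mathbf x}}
\newcommand{\hy}{\widehat{\mathbf y}}
\newcommand{\qs}{q_\star}
\newcommand{\sv}{\mathsf v}
\newcommand{\sA}{\mathsf A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\Crt}{\mathscr C_N}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\CP}{\mathsf{CP}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title[Dynamical TAP equations]{Dynamics for spherical spin glasses:\\
TAP equations, uniformly in the initial condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{82C44, 82C31, 60H10, 60K35}

\begin{abstract}
We study the Langevin dynamics of finite Gaussian mixtures of spherical $p$-spin
models, with no external field and a soft spherical constraint, on bounded time
intervals. We prove that outside an exponentially rare set of couplings, Biroli's
dynamical TAP equations describe the dynamics up to an error $O(N^{-1/3})$,
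simultaneously for all starting points of norm $O(\sqrt N)$ and all spherical
bands, however these depend on the disorder. For pure models it follows that the
Dembo--Subag equations hold for the bands around \emph{every} critical point, of
any energy and index, with no hypothesis on the number of such points. For mixed
models we show that, near any given energy and radial derivative, the critical
points at which these equations fail are in expectation an exponentially small
fraction of the total. We also give a mixture for which they fail at the ground
state.
\end{abstract}

\maketitle

\section{Introduction}

The out of equilibrium dynamics of mean-field spin glasses is usually analyzed by
averaging over the disorder. To do so one must know the joint law of the disorder
and the initial condition, which is hard to come by when the latter is selected
by looking at the energy landscape. We show here that for spherical models no
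such knowledge is needed: for a typical realization of the disorder, one system
of equations is valid for all initial conditions at once.

For $\bx,\by\in\R^N$ we use the \emph{normalized} inner product and norm
\[
\bx\cdot\by:=\frac1N\sum_{i=1}^Nx^iy^i,\qquad |\bx|:=(\bx\cdot\bx)^{1/2},
\]
and call $\bx$ a unit vector if it lies in $\SN:=\{|\bx|=1\}$. The usual
Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, and gradients are
Euclidean. Fix a non-zero polynomial $\nu(r)=\sum_{p=2}^db_p^2r^p$ and let
\begin{equation}\label{eq:H}
H_\BJ(\bx):=\sum_{p=2}^db_pN^{-\frac{p-1}2}\sum_{i_1,\dots,i_p=1}^N
J^{(p)}_{i_1\cdots i_p}x^{i_1}\cdots x^{i_p},
\end{equation}
where the entries of $\BJ$ are i.i.d.\ standard Gaussian. The covariance of this
field is $N\nu(\bx\cdot\by)$. The model is \emph{pure} if $\nu$ is a monomial and
\emph{mixed} otherwise. Given $\beta>0$ and an $N$-dimensional Brownian motion
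$\BB$, we consider the diffusion
\begin{equation}\label{eq:sde}
d\bx_t=-f'(|\bx_t|^2)\bx_t\,dt-\beta\nabla H_\BJ(\bx_t)\,dt+d\BB_t .
\end{equation}
As in \cite{BDG,DS}, we assume throughout that $f'$ is locally Lipschitz on
$[0,\infty)$, grows at most polynomially, and satisfies
\begin{equation}\label{eq:f}
\liminf_{r\to\infty}r^{-\kappa}f'(r)>0\qquad\text{for some }\kappa>\tfrac d2-1 .
\end{equation}
The quantities of interest are the empirical correlation, integrated response
and energy,
\[
C_N(s,t):=\bx_s\cdot\bx_t,\qquad \chi_N(s,t):=\bx_s\cdot\BB_t,\qquad
H_N(s):=-N^{-1}H_\BJ(\bx_s),
\]
for $s,t$ in a fixed interval $[0,T]$. We write $\|\cdot\|_\infty$ for the
supremum over such times.

When $\bx_0$ is independent of $\BJ$, the limit of $(C_N,\chi_N)$ was predicted
in \cite{CHS,CK} and established by Ben Arous, Dembo and Guionnet \cite{BDG}.
Dembo and Subag \cite{DS} treated a start on a band around a critical point of
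$H_\BJ$. Their result concerns a \emph{typical} critical point, in the range of
parameters where such points are typically local minima. Its quenched form
assumes that the number of these points is of the order of its mean, a property
proved in \cite{Su,SZ,BSZ} for certain pure and nearly pure models. In
\cite{DS3}, building on \cite{DS2}, they treat a start from the Gibbs measure, in
the replica symmetric phase and for generic, strictly 1-RSB mixtures. These works
reduce the problem to an explicit conditional law of the disorder. In contrast,
the bounding flows of Ben Arous, Gheissari and Jagannath \cite{BGJ} apply to all
starting points, but they give differential inequalities and do not identify the
limit. In physics, Biroli \cite{Bi} extended the approach of Thouless, Anderson
and Palmer \cite{TAP} to the dynamics of pure models. By a formal expansion in
$\beta$ he obtained equations for the local magnetizations at fixed disorder, and
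argued that it does not matter whether the initial configuration is correlated
with the couplings. Our main result proves this prediction, in the setting of
\eqref{eq:sde} and for all finite mixtures.

We allow initial conditions of the form
\begin{equation}\label{eq:init}
\bx_0=\bz+\rho\,\bw,\qquad \bw\text{ uniform on }\{\bw\in\SN:\bw\cdot\be=0\},
\end{equation}
with $\bz\in\R^N$, $\rho\ge0$ and $\be\in\SN$. The choice $\rho=0$ is a start at
the point $\bz$. We denote by $\PP,\E$ the law of the disorder and the
expectation under it, and by $\Pn,\En$ those of $(\bx_0,\BB)$ at fixed
$(\BJ,\bz,\rho,\be)$.

The unknowns of the \emph{dynamical TAP equations} are a continuous path
$\bmm_s\in\R^N$, a continuous symmetric kernel $\Delta(s,t)$ and a continuous
function $R(s,t)$, $t\le s$. Setting
\[
Q(s,t):=\bmm_s\cdot\bmm_t,\qquad C(s,t):=Q(s,t)+\Delta(s,t),\qquad
\mu(s):=f'(C(s,s)),
\]
they read, for $t\le s$,
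\begin{equation}\label{eq:tap}
\partial_s\bmm_s=\sA_m(s),\quad \partial_sR(s,t)=\sA_R(s,t),\quad
\partial_s\Delta(s,t)=\sA_\Delta(s,t),\quad
\frac{d}{ds}\Delta(s,s)=1+2\sA_\Delta(s,s),
\end{equation}
with $\bmm_0=\bz$, $\Delta(0,0)=\rho^2$, $R(t,t)=1$ and
\begin{align}
\sA_m(s)&:=-\mu(s)\bmm_s-\beta\nabla H_\BJ(\bmm_s)
+\beta^2\int_0^sR(s,u)\big[\nu''(C(s,u))-\nu''(Q(s,u))\big]\bmm_u\,du,
\label{eq:Am}\\
\sA_R(s,t)&:=-\mu(s)R(s,t)+\beta^2\int_t^sR(s,u)\nu''(C(s,u))R(u,t)\,du,
\label{eq:AR}\\
\sA_\Delta(s,t)&:=-\mu(s)\Delta(s,t)
+\beta^2\int_0^sR(s,u)\nu''(C(s,u))\Delta(u,t)\,du\nonumber\\
&\qquad+\beta^2\int_0^tR(t,u)\big[\nu'(C(s,u))-\nu'(Q(s,u))\big]du .
\label{eq:AD}
\end{align}
To a solution we associate
\begin{equation}\label{eq:chiH}
\begin{aligned}
\chi(s,t)&:=\int_0^{s\wedge t}R(s,u)\,du,\\
H(s)&:=-\frac1NH_\BJ(\bmm_s)
+\beta\int_0^sR(s,u)\big[\nu'(C(s,u))-\nu'(Q(s,u))\big]du .
\end{aligned}
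\end{equation}
There is no thermal noise in this system, and the disorder enters only through
the values of $H_\BJ$ and $\nabla H_\BJ$ along the path $\bmm$.

\begin{theo}\label{thm:tap}
Fix $\nu,f,\beta,T$ and $L,\Lambda\ge1$. There exist $M,N_0<\infty$ and, for
$N\ge N_0$, sets $\Omega_N$ with $\PP(\BJ\notin\Omega_N)\le e^{-LN}$, such that
the following holds for every $\BJ\in\Omega_N$, $|\bz|\le\Lambda$,
$\rho\in[0,\Lambda]$ and $\be\in\SN$. The system \eqref{eq:tap} has a unique
solution on $[0,T]$, with $|\bmm_s|,|R|,|\Delta|\le M$. The solution of
\eqref{eq:sde} started from \eqref{eq:init} satisfies
\begin{equation}\label{eq:mean}
\sup_{s\le T}|\En\bx_s-\bmm_s|\le MN^{-1/3},
\end{equation}
and for every $\bv\in\SN$ and $\lambda\in[N^{-1/3},1]$,
\begin{equation}\label{eq:main}
\Pn\Big(\|C_N-C\|_\infty+\|\chi_N-\chi\|_\infty+\|H_N-H\|_\infty
+\sup_{s\le T}|(\bx_s-\bmm_s)\cdot\bv|>M\lambda\Big)\le e^{-N\lambda^2}.
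\end{equation}
\end{theo}

\begin{remark}
The set $\Omega_N$ is chosen before $(\bz,\rho,\be,\bv)$, so these may be
arbitrary functions of $\BJ$. For example, $\bz$ may be a ground state, a Gibbs
sample at any temperature or the output of any algorithm. At $\bz=\mathbf 0$,
$\rho=1$ one has $\bmm\equiv\mathbf 0$, and \eqref{eq:tap} is the system of
\cite{BDG}. We do not claim that the exponent $1/3$ is optimal.
\end{remark}

\begin{remark}
Theorem \ref{thm:tap} also describes short stretches of a very long trajectory.
Take $\Lambda$ large, $\epsilon>0$, $\BJ\in\Omega_N$ and any $\bx_0\in\SN$. For
some $c=c(\epsilon)>0$ and all large $N$, the following has $\Pn$-probability at
least $1-e^{-cN}$: for each integer $0\le j\le e^{cN}$, the correlation and energy
of $(\bx_{j+s})_{s\le T}$ are within $\epsilon$ of those given by \eqref{eq:tap}
with $\bz=\bx_j$, $\rho=0$. Indeed, Lemma \ref{lem:conf} keeps
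$|\bx_j|\le\Lambda$, after which one applies the Markov property,
\eqref{eq:main} and a union bound.
\end{remark}

We turn to the setting of \cite{DS}. Fix $\qs>0$. For $\bs\in\qs\SN$ and
$|q_o|\le\qs$, let $\Pn_{\BJ,\bs}$ correspond to $\bx_0$ uniform on the band
$\{\bx\in\SN:\bx\cdot\bs=q_o\}$. This is \eqref{eq:init} with
\begin{equation}\label{eq:band}
\bz=q_o\qs^{-2}\bs,\qquad\rho^2=1-q_o^2\qs^{-2},\qquad\be=\bs/\qs .
\end{equation}
Let $\nabla_{\rm sp}H_\BJ(\bs)$ be the component of $\nabla H_\BJ(\bs)$
orthogonal to $\bs$. The point $\bs$ is critical, with energy $E$ and radial
derivative $G$, on the event
\[
\CP(E,G,\bs):=\{H_\BJ(\bs)=-NE,\ \nabla H_\BJ(\bs)=-G\bs\}.
\]
Call $(E,G)$ \emph{allowed} if $\nu$ is mixed, or if $\nu(r)=b_p^2r^p$ and
$G=pE/\qs^2$. For allowed $(E,G)$ there is a unique polynomial
\begin{equation}\label{eq:v}
\sv(r)=\sum_{p=2}^db_p^2(\alpha_1+\alpha_2p)r^p\qquad\text{with}\qquad
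\sv(\qs^2)=E,\quad\sv'(\qs^2)=G,
\end{equation}
and $-N\sv(\bx\cdot\bs)$ is the mean of $H_\BJ(\bx)$ given $\CP(E,G,\bs)$. With
$\mu(s)=f'(C(s,s))$ and
$\ell(s):=\nu'(\qs^2)^{-1}\int_0^sR(s,u)\nu'(q(u))du$, the Dembo--Subag equations
for $(C,R,q,H)$ consist of $\partial_sR=\sA_R$ and
\begin{equation}\label{eq:ds}
\begin{aligned}
\partial_sq(s)&=-\mu(s)q(s)+\beta^2\int_0^sR(s,u)\nu''(C(s,u))q(u)du
-\beta^2\qs^2\nu''(q(s))\ell(s)+\beta\qs^2\sv'(q(s)),\\
\partial_sC(s,t)&=\sA_C(s,t),\qquad \frac{d}{ds}C(s,s)=1+2\sA_C(s,s),\\
\sA_C(s,t)&:=-\mu(s)C(s,t)+\beta^2\int_0^sR(s,u)\nu''(C(s,u))C(u,t)du
+\beta^2\int_0^tR(t,u)\nu'(C(s,u))du\\
&\qquad-\beta^2q(t)\nu''(q(s))\ell(s)-\beta^2\nu'(q(s))\ell(t)
+\beta q(t)\sv'(q(s)),\\
H(s)&=\sv(q(s))+\beta\int_0^sR(s,u)\nu'(C(s,u))du-\beta\nu'(q(s))\ell(s),
\end{aligned}
\end{equation}
for $t\le s$, with $C$ symmetric, $q(0)=q_o$ and $C(0,0)=R(t,t)=1$. By
\cite[Theorem 1.1]{DS} they have a unique bounded continuous solution on $[0,T]$,
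and for deterministic $\bs$, conditionally on $\CP(E,G,\bs)$, the error
\[
\err(\bs;E,G):=\|C_N-C\|_\infty+\|\chi_N-\chi\|_\infty+\|H_N-H\|_\infty
+\sup_{s\le T}|\bx_s\cdot\bs-q(s)|
\]
tends to zero in probability as $N\to\infty$ (here $\chi$ is as in
\eqref{eq:chiH}). Let $\Crt(I,I')$ be the set of critical points $\bs\in\qs\SN$
with $(E,G)\in I\times I'$. The main result of \cite{DS}, Theorem 1.5 there,
takes intervals $I_N,I_N'$ shrinking to $E_\star>0$ and
$G_\star>2\sqrt{\nu''(\qs^2)}$, and asserts that for every $\epsilon>0$,
\begin{equation}\label{eq:old}
\E\sum_{\bs\in\Crt(I_N,I'_N)}\Pn_{\BJ,\bs}\big(\err(\bs;E_\star,G_\star)>\epsilon\big)
=o\big(\E\#\Crt(I_N,I_N')\big).
\end{equation}
If in addition $\E\#\Crt/\#\Crt$ is tight, it deduces that the average of these
probabilities over $\Crt(I_N,I_N')$ tends to zero in probability. For pure
models, Theorem \ref{thm:tap} lets us replace this average by a maximum, drop
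both assumptions, and include approximate critical points.

\begin{theo}\label{thm:pure}
Let $\nu(r)=b_p^2r^p$, $p\ge2$, fix $\qs>0$, and let $\Omega_N$ be as in Theorem
\ref{thm:tap} with $\Lambda=1$. There exist $\eta_0>0$ and $M<\infty$ such that
for $N\ge N_0$, every $\BJ\in\Omega_N$, every $\bs\in\qs\SN$ with
$\eta:=|\nabla_{\rm sp}H_\BJ(\bs)|\le\eta_0$, every $|q_o|\le\qs$ and every
$\lambda\in[N^{-1/3},1]$,
\[
\Pn_{\BJ,\bs}\big(\err(\bs;E,pE/\qs^2)>M(\lambda+\eta)\big)\le e^{-N\lambda^2},
\qquad\text{where}\quad E:=-H_\BJ(\bs)/N .
\]
\end{theo}

So in a pure model the dynamics started around a critical point depends on that
point, to leading order, only through its energy. This includes saddles of every
index, and energies at which critical points are rare.

In a mixed model Theorem \ref{thm:tap} still describes the dynamics around every
critical point, but it need not reduce to the scalar system \eqref{eq:ds}. Our
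next result shows that the exceptions are exponentially rare, with no condition
on $G_\star$.

\begin{theo}\label{thm:mixed}
Fix any $\nu$, $\qs>0$, $|q_o|\le\qs$, an allowed pair $(E_\star,G_\star)$ and
$\epsilon>0$. There exist $\delta,c>0$ such that for all large $N$ and all open
intervals $I\subset(E_\star-\delta,E_\star+\delta)$,
$I'\subset(G_\star-\delta,G_\star+\delta)$,
\begin{equation}\label{eq:mixed}
\E\sum_{\bs\in\Crt(I,I')}\Pn_{\BJ,\bs}\big(\err(\bs;E_\star,G_\star)>\epsilon\big)
\le e^{-cN}\,\E\#\Crt(I,I').
\end{equation}
\end{theo}

By Markov's inequality, the average of these probabilities over $\Crt(I,I')$ is
thus at most $e^{-cN/4}$ with probability tending to one, provided only that
$\#\Crt\ge e^{-cN/2}\E\#\Crt>0$ with probability tending to one. Exceptions do
occur, so that Theorem \ref{thm:pure} does not extend to all mixtures.

\begin{prop}\label{prop:ex}
Let $\nu(r)=r^2+10^{-3}(r^4+r^6)$ and $\qs=1$. Let $\bs$ be a global minimizer of
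$H_\BJ$ on $\SN$, with energy $E_N$ and radial derivative $G_N$. For some
$q_o\in(0,1)$ and $\epsilon>0$, we have that
$\Pn_{\BJ,\bs}(\err(\bs;E_N,G_N)>\epsilon)\to1$ in probability.
\end{prop}

The obstacle to Theorem \ref{thm:tap} is that $C_N$ concentrates in $\BJ$ at
speed $N$, which is too slow for a union bound over starting points. We get
around it by freezing the mean path $\En\bx_s$ and following only the centered
fluctuation around it. The Poincar\'e inequality in the \emph{thermal noise} shows
that the statistics of this fluctuation are $O(1/N)$-Lipschitz functions of the
\emph{disorder}. They therefore concentrate at speed $N^2$, which allows a union
bound over all Lipschitz paths in $\R^N$. This is a dynamical counterpart of an
idea of Subag \cite{Su2} (see also \cite{CPS}), who used many nearly orthogonal
replicas to make the free energy of a band concentrate uniformly over its center.
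Localizing the dynamics in order to apply Gaussian concentration goes back to
\cite{BDG}.

In Section \ref{sec:main} we deduce Theorem \ref{thm:tap} from four propositions
and prove the two that concern a fixed disorder. The other two, Propositions
\ref{prop:unif} and \ref{prop:avg}, are the core of the argument and are proved
in Section \ref{sec:core}. Section \ref{sec:crit} contains the proofs of Theorems
\ref{thm:pure} and \ref{thm:mixed} and of Proposition \ref{prop:ex}.

\section{Proof of Theorem \ref{thm:tap}}\label{sec:main}

Hereafter $N$ is large and $M$ is a finite constant that may change from line to
line. It depends only on $\nu,f,\beta,T,L,\Lambda$, as do the constants implied
by $O(\cdot)$. For vectors, $O(\cdot)$ refers to the norm $|\cdot|$.

Let $\|\BJ\|_{\rm inj}$ be the maximum over $p$ of the supremum of
$\langle J^{(p)},u_1\otimes\cdots\otimes u_p\rangle$ over $\|u_i\|\le1$. This
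norm is bounded by $\|\BJ\|$ and has mean $O(\sqrt N)$ (see
\cite[(B.7)]{BDG}). By Gaussian concentration we can fix $M_0=M_0(d,L)$ so that
the closed, convex and symmetric set
\[
\cK:=\{\BJ:\|\BJ\|_{\rm inj}\le M_0\sqrt N\}
\]
has $\PP(\cK^c)\le e^{-(L+1)N}$. The nearest point projection $\Pi$ onto $\cK$ is
$1$-Lipschitz and odd. For $\BJ\in\cK$,
\begin{equation}\label{eq:bdK}
N^{-1}|H_\BJ(\bx)|+(1+|\bx|)\,|\nabla H_\BJ(\bx)|+\|\nabla^2H_\BJ(\bx)\|_\op
\le M(1+|\bx|)^d .
\end{equation}
Contracting a tensor with a vector $u$ multiplies its Euclidean norm by at most
$\|u\|$. Hence, for \emph{any} array of couplings $\BA$ and any $\bv\in\SN$,
writing $\partial_\bv=\sum_iv^i\partial_i$,
\begin{equation}\label{eq:bdA}
N^{-1}|H_\BA(\bx)|+|\nabla H_\BA(\bx)|+\|\nabla^2H_\BA(\bx)\|
+\|\nabla^2\partial_\bv H_\BA(\bx)\|\le\frac{M\|\BA\|}{\sqrt N}(1+|\bx|)^d .
\end{equation}
The last two terms here are Euclidean, that is Hilbert--Schmidt, norms.

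\begin{lem}\label{lem:conf}
For every large enough constant $r_0$ there is $M<\infty$ such that, if
$\BJ\in\cK$ and $|\bx_0|\le r_0$, then for all $t\ge0$,
\[
\Pn\Big(\sup_{s\le t}|\bx_s|\ge r_0+1\Big)\le(1+MNt)e^{-3N},\qquad
\En|\bx_t|^2\le r_0^2+Mt .
\]
\end{lem}

\begin{proof}
By It\^o's formula $Y_t:=|\bx_t|^2$ has quadratic variation $4N^{-1}Y_tdt$ and
drift $b_t=1-2f'(Y_t)Y_t-2\beta\bx_t\cdot\nabla H_\BJ(\bx_t)$. By \eqref{eq:f}
and \eqref{eq:bdK}, for $r_0\ge1$ large enough,
$b_t+2Y_t\le M\mathbf 1_{\{Y_t\le r_0^2\}}$. This rules out explosion and gives
the second claim. Further, $e^{NY_t}$ has drift
$Ne^{NY_t}(b_t+2Y_t)\le MNe^{Nr_0^2}$. Stopping when $|\bx|$ reaches $r_0+1$
gives the first claim, since $(r_0+1)^2-r_0^2\ge3$.
\end{proof}

Fix such $r_0\ge2\Lambda$ and set $r_1:=r_0+3$. Take a smooth, compactly
supported function $\vartheta$ that equals one on $[0,r_1^2]$, and let
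\[
\pi(\bx):=\vartheta(|\bx|^2)\bx,\qquad
F_\BJ(\bx):=-\beta\nabla H_\BJ(\pi(\bx)),\qquad
\varphi(r):=f'(r\wedge r_1^2).
\]
The map $\bx\mapsto\varphi(|\bx|^2)\bx$ is $M$-Lipschitz, and $|\pi|$ and
$\|D\pi\|_\op$ are at most $M$. So for $\BJ\in\cK$, any $\BA$ and all $\bx$,
\begin{equation}\label{eq:bdF}
|F_\BJ(\bx)|+\|DF_\BJ(\bx)\|_\op\le M,\qquad
|F_\BA(\bx)|+\|DF_\BA(\bx)\|\le MN^{-1/2}\|\BA\| .
\end{equation}

We realize $\bw$ of \eqref{eq:init} as $\bxi^\perp/|\bxi^\perp|$, where $\bxi$ is
a standard Gaussian vector in $\R^N$ and $\bxi^\perp:=\bxi-(\bxi\cdot\be)\be$.
The noise is then the Gaussian element $\omega=(\bxi,\BB)$. Lipschitz constants
and gradients in $\omega$ refer to its Cameron--Martin norm, which up to a
constant dominates $\|\bxi\|+\sup_{t\le T}\|\BB_t\|$. Set
$W:=1+|\bxi|+\sup_{t\le T}|\BB_t|$. We call a locally Lipschitz function $\Phi$
of $\omega$, or of $(\BJ,\omega)$, \emph{tame} if its gradient has norm at most
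$MN^{-1/2}W^M$. Recall the Gaussian inequality
$\|\Phi-\Phi_{\rm av}\|_{L^k}\le M\sqrt k\,\big\|\,\|\nabla\Phi\|\,\big\|_{L^k}$,
$k\ge2$, where $\Phi_{\rm av}$ is the mean of $\Phi$ (see \cite[Chapter 2]{Pi}).
Applied to $W$ it gives $\|W\|_{L^k}\le M(1+\sqrt{k/N})$. Thus every tame $\Phi$
satisfies
\begin{equation}\label{eq:tame}
\|\Phi-\Phi_{\rm av}\|_{L^k}\le M\sqrt{k/N},\qquad2\le k\le2N .
\end{equation}

For $\BJ\in\cK$ we compare $\bx_t$ with the solution of
\begin{equation}\label{eq:X}
\BX_t=\bz+\rho\bxi+\BB_t+\int_0^t\big\{-\varphi(|\BX_s|^2)\BX_s+F_\BJ(\BX_s)\big\}ds .
\end{equation}
By \eqref{eq:bdF} and Gronwall's lemma, $|\BX_t|\le MW$, and $\BX_t$ is an
$M$-Lipschitz map from $(\BJ,\omega)$ to $(\R^N,\|\cdot\|)$. Our first
proposition reduces the theorem to the study of noise averages of $\BX$.

\begin{prop}\label{prop:noise}
For $\BJ\in\cK$ and $s\le T$,
\begin{equation}\label{eq:Xbd}
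\En|\BX_s|^2\le(r_0+1)^2+\frac M{\sqrt N},\qquad\Pn(|\BX_s|>r_1)\le\frac MN,\qquad
|\En\bx_s-\En\BX_s|\le\frac M{\sqrt N}.
\end{equation}
Further, for $\bv\in\SN$ and $\lambda\in[N^{-1/3},1]$, with $\Pn$-probability at
least $1-e^{-N\lambda^2}$, the functions $C_N(s,t)$, $\chi_N(s,t)$, $H_N(s)$ and
$\bx_s\cdot\bv$ are uniformly within $M\lambda$ of $\En[\BX_s\cdot\BX_t]$,
$\En[\BX_s\cdot\BB_t]$, $-N^{-1}\En H_\BJ(\BX_s)$ and $\En[\BX_s\cdot\bv]$,
respectively.
\end{prop}

The second is a stability property of \eqref{eq:tap}. Let $\mathrm{TAP}(V)$ be
that system with a potential $V\in C^2(\R^N)$ in place of $H_\BJ$ (setting
$f'(r)=f'(0)$ for $r<0$). Its integrated form is
\begin{align}
\bmm_s&=\bz+\int_0^s\sA_m(\tau)d\tau,\label{eq:im}\\
R(s,t)&=1+\int_t^s\sA_R(\tau,t)d\tau,\label{eq:iR}\\
\Delta(s,t)&=\rho^2+t+2\int_0^t\sA_\Delta(\tau,\tau)d\tau
+\int_t^s\sA_\Delta(\tau,t)d\tau,\label{eq:iD}
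\end{align}
for $0\le t\le s\le T$. A continuous triple $(\bmm,R,\Delta)$, with $\Delta$
symmetric, is an \emph{$\eta$-solution} if these identities hold up to errors of
size at most $\eta$.

\begin{prop}\label{prop:stab}
Suppose that $|\nabla V|+\|\nabla^2V\|_\op\le M_2$ on $\{|\bx|\le M_1+1\}$. There
exist $\eta_1>0$ and $M_3<\infty$, depending only on $M_1,M_2,\nu,f,\beta,T$,
with the following property. If $\mathrm{TAP}(V)$ has an $\eta$-solution with
$\eta\le\eta_1$ and $|\bmm_s|,|R|,|\Delta|\le M_1$, then it has a unique solution
on $[0,T]$, which is uniformly within $M_3\eta$ of the $\eta$-solution.
\end{prop}

We next introduce the process on which the proof is based. Let $\Theta$ be the
set of triples $\theta=(\bn,\gamma,\rho)$, where $\rho\in[0,\Lambda]$ and
$\bn:[0,T]\to\R^N$, $\gamma:[0,T]\to\R$ satisfy
\[
|\bn_s|\le r_1,\qquad|\gamma(s)|\le M_4,\qquad
|\bn_s-\bn_t|+|\gamma(s)-\gamma(t)|\le M_4|s-t| .
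\]
We give $\Theta$ the uniform metric (using $|\cdot|$ for $\bn$). By \eqref{eq:X}
and It\^o's formula, $\En\BX_s$ and $\En|\BX_s|^2$ are $M$-Lipschitz in $s$. In
view of \eqref{eq:Xbd}, we can therefore fix the constant $M_4$ so that
\begin{equation}\label{eq:true}
\bn_s=\En\BX_s,\qquad\gamma(s)=\varphi(\En|\BX_s|^2)
\end{equation}
define an element of $\Theta$ for all $\BJ\in\cK$, $|\bz|\le\Lambda$ and
$\rho\le\Lambda$. For $\BJ\in\cK$ and an \emph{arbitrary} $\theta\in\Theta$, the
\emph{centered process} is the solution of
\begin{equation}\label{eq:y}
\by_t=\rho\bxi+\BB_t+\int_0^t\big\{-\gamma(s)\by_s+F_\BJ(\bn_s+\by_s)
-\En F_\BJ(\bn_s+\by_s)\big\}ds .
\end{equation}
By \eqref{eq:bdF}, Picard iteration in $L^2(\Pn)$ yields a unique solution. It is
adapted and satisfies $\En\by_t=\mathbf 0$ and $|\by_t|\le MW$. We track four
statistics of it:
\begin{equation}\label{eq:stats}
\begin{aligned}
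\Delta_{\BJ,\theta}(s,t)&:=\En[\by_s\cdot\by_t],&
\bg_{\BJ,\theta}(s)&:=\En\nabla H_\BJ(\bn_s+\by_s)-\nabla H_\BJ(\bn_s),\\
\chi_{\BJ,\theta}(s,t)&:=\En[\by_s\cdot\BB_t],&
\cE_{\BJ,\theta}(s)&:=N^{-1}\big[\En H_\BJ(\bn_s+\by_s)-H_\BJ(\bn_s)\big].
\end{aligned}
\end{equation}
For $S$ any of these, set $\bar S_\theta:=\E S_{\Pi\BJ,\theta}$, which is a
non-random function of $\theta$ and of time. The next two propositions show that
$S_{\BJ,\theta}$ is close to $\bar S_\theta$ for all $\theta$ at once, and
identify $\bar S_\theta$.

\begin{prop}\label{prop:unif}
There is a set $\Omega_N\subset\cK$ with $\PP(\Omega_N^c)\le e^{-LN}$, such that
for $\BJ\in\Omega_N$ and each $S\in\{\Delta,\chi,\bg,\cE\}$,
\[
\sup_{\theta\in\Theta}\ \sup_{s,t\le T}|S_{\BJ,\theta}-\bar S_\theta|\le MN^{-1/3}.
\]
\end{prop}

\begin{prop}\label{prop:avg}
For $\theta\in\Theta$ let $\bar Q(s,t):=\bn_s\cdot\bn_t$ and
$\bar C:=\bar Q+\bar\Delta_\theta$, and suppose that
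\begin{equation}\label{eq:adm}
\sup_{s\le T}\bar C(s,s)\le(r_1-1)^2 .
\end{equation}
There is then a continuous function $\bar R$, with $|\bar R|\le M$, such that up
to $O(N^{-1/2})$ errors,
\begin{align}
\bar\bg_\theta(s)&=-\beta\int_0^s\bar R(s,u)
\big[\nu''(\bar C(s,u))-\nu''(\bar Q(s,u))\big]\bn_u\,du,\label{eq:gbar}\\
\bar\cE_\theta(s)&=-\beta\int_0^s\bar R(s,u)
\big[\nu'(\bar C(s,u))-\nu'(\bar Q(s,u))\big]du,\label{eq:Ebar}\\
\bar\chi_\theta(s,t)&=\int_0^{s\wedge t}\bar R(s,u)du .\label{eq:chibar}
\end{align}
Moreover, $(\bn,\bar R,\bar\Delta_\theta)$ satisfies \eqref{eq:iR} and
\eqref{eq:iD}, with $\gamma$ in place of $\mu$, up to $O(N^{-1/3})$ errors.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:tap}]
Fix $\BJ\in\Omega_N$ and $(\bz,\rho,\be)$, and let $\theta$ be given by
\eqref{eq:true}. This $\theta$ depends on $\BJ$, which is harmless because
Propositions \ref{prop:unif} and \ref{prop:avg} hold for all $\theta$
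simultaneously.

Put $\boldsymbol\varepsilon_s:=(\varphi(|\BX_s|^2)-\gamma(s))\BX_s$. Since
$|\BX_s|^2$ is tame, \eqref{eq:tame} gives
$\En|\boldsymbol\varepsilon_s|^2\le M/N$. Averaging \eqref{eq:X} we find that
\begin{equation}\label{eq:ndot}
\partial_s\bn_s=-\gamma(s)\bn_s+\En F_\BJ(\BX_s)-\En\boldsymbol\varepsilon_s .
\end{equation}
So $\BX-\bn$ solves \eqref{eq:y} with the extra drift
$\En\boldsymbol\varepsilon_s-\boldsymbol\varepsilon_s$, and Gronwall's lemma in
$L^2(\Pn)$ yields $\En|\BX_s-\bn_s-\by_s|^2\le M/N$. Combining this with
\eqref{eq:bdK} and Proposition \ref{prop:unif}, we have up to $O(N^{-1/3})$
errors,
\begin{equation}\label{eq:ident}
\begin{aligned}
\En[\BX_s\cdot\BX_t]&=\bar C(s,t),&
\En\nabla H_\BJ(\BX_s)&=\nabla H_\BJ(\bn_s)+\bar\bg_\theta(s),\\
\En[\BX_s\cdot\BB_t]&=\bar\chi_\theta(s,t),&
N^{-1}\En H_\BJ(\BX_s)&=N^{-1}H_\BJ(\bn_s)+\bar\cE_\theta(s).
\end{aligned}
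\end{equation}
With \eqref{eq:Xbd}, the first of these shows that \eqref{eq:adm} holds and that
$\gamma(s)=f'(\bar C(s,s))+O(N^{-1/3})$. Also, by \eqref{eq:Xbd} and
Cauchy--Schwarz,
$\En F_\BJ(\BX_s)=-\beta\En\nabla H_\BJ(\BX_s)+O(N^{-1/2})$. Substituting this,
\eqref{eq:ident} and \eqref{eq:gbar} into \eqref{eq:ndot} gives \eqref{eq:im} up
to $O(N^{-1/3})$. By Proposition \ref{prop:avg}, $(\bn,\bar R,\bar\Delta_\theta)$
is thus an $MN^{-1/3}$-solution of $\mathrm{TAP}(H_\BJ)$, and it is bounded by
$M$.

By \eqref{eq:bdK} and Proposition \ref{prop:stab}, the system \eqref{eq:tap} has
a unique solution, which is within $MN^{-1/3}$ of this triple. In view of
\eqref{eq:Ebar}, \eqref{eq:chibar} and \eqref{eq:ident}, the four noise averages
in Proposition \ref{prop:noise} are within $MN^{-1/3}$ of $C(s,t)$, $\chi(s,t)$,
$H(s)$ and $\bmm_s\cdot\bv$. That proposition now gives both \eqref{eq:mean} and
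\eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}
As $|\bx_0|\le2\Lambda\le r_0$, by Lemma \ref{lem:conf} the event
$\mathcal G:=\{\sup_{t\le T}|\bx_t|<r_0+1\}$ has $\Pn(\mathcal G^c)\le e^{-2N}$.
On $\mathcal G$ the path $\bx$ solves \eqref{eq:X} with $\bw$ in place of $\bxi$.
Since also $|\bw-\bxi|\le2|\bxi\cdot\be|+\big||\bxi|-1\big|$, we have that
\begin{equation}\label{eq:couple}
\sup_{t\le T}|\bx_t-\BX_t|\le M|\bw-\bxi|\ \text{ on }\mathcal G,\qquad
\big\|\,|\bw-\bxi|\,\big\|_{L^k}\le M\sqrt{k/N},\quad k\ge2 .
\end{equation}
The bounds \eqref{eq:Xbd} follow, upon using Cauchy--Schwarz on $\mathcal G^c$
with $|\BX_s|\le MW$ and $\En|\bx_s|^2\le M$.

Let $\Phi(s,t)$ be one of $\BX_s\cdot\BX_t$, $\BX_s\cdot\BB_t$,
$N^{-1}H_\BJ(\BX_s)$ and $\BX_s\cdot\bv$. Each is tame. Set $k:=2N\lambda^2$, so
that $N^{1/3}\le k\le2N$ and $N^{1/k}\le M$. By \eqref{eq:tame}, the maximum of
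$|\Phi-\En\Phi|$ over a grid of mesh $1/N$ in $[0,T]^2$ has $L^k$ norm at most
$M\lambda$. Within a cell of the grid, $\Phi$ varies by at most
$MW^M(N^{-1}+\varpi)$, where $\varpi$ is the largest oscillation of $\BB$, in the
norm $|\cdot|$, over a grid interval. By Brownian scaling
$\|\varpi\|_{L^{2k}}\le MN^{-1/2}$. Hence $\|\Phi-\En\Phi\|_\infty$ has $L^k$ norm
at most $M\lambda$. On $\mathcal G$, replacing $\BX$ by $\bx$ changes $\Phi$ by at
most $MW^M|\bw-\bxi|$, whose $L^k$ norm is also at most $M\lambda$. By Markov's
inequality, after increasing $M$ the claim fails with probability at most
$e^{-2N}+e^{-k}\le e^{-N\lambda^2}$. \qed

\subsection{Proof of Proposition \ref{prop:stab}}
For $Z=(\bmm,R,\Delta)$ let
$\|Z\|_s:=\sup_{t\le\tau\le s}\{|\bmm_\tau|+|R(\tau,t)|+|\Delta(\tau,t)|\}$.
Modify $\sA_m,\sA_R,\sA_\Delta$ by first projecting each value of $\bmm$, $R$ and
$\Delta$ onto the centered ball of radius $M_1+1$. The modified drifts at
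$(\tau,t)$, $t\le\tau$, are globally Lipschitz in $Z$ with respect to
$\|\cdot\|_\tau$, with a constant $M'$ depending only on the listed parameters.
Picard iteration thus yields a solution $Z$ of the modified system
\eqref{eq:im}--\eqref{eq:iD} on $[0,T]$. The modification has no effect on the
$\eta$-solution $Z'$, so
\[
\|Z-Z'\|_s\le3\eta+4M'\int_0^s\|Z-Z'\|_\tau\,d\tau .
\]
Hence $\|Z-Z'\|_T\le M_3\eta$ for $M_3:=3e^{4M'T}$. If
$\eta\le\eta_1:=1/M_3$, the modification has no effect on $Z$ either, and $Z$
solves $\mathrm{TAP}(V)$. Any two continuous solutions are bounded, so the same
inequality, with $\eta=0$ and a larger $M'$, shows that they coincide. \qed

\section{Proof of Propositions \ref{prop:unif} and \ref{prop:avg}}\label{sec:core}

\subsection{Proof of Proposition \ref{prop:unif}}
The path $\bx_t$ moves by order $N^{-1/2}\|\BA\|$, in the norm $|\cdot|$, when
$\BA$ is added to the disorder. The key point is that centering gains a further
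factor of $N^{-1/2}$.

\begin{lem}\label{lem:lip}
For $\BJ,\BJ'\in\cK$, $\theta\in\Theta$ and $S\in\{\Delta,\chi,\bg,\cE\}$,
\[
\sup_{s,t\le T}|S_{\BJ,\theta}-S_{\BJ',\theta}|\le\frac MN\|\BJ-\BJ'\| .
\]
\end{lem}

\begin{proof}
Let $\by,\by'$ be the centered processes for $\BJ,\BJ'$, and set
$\BA:=\BJ-\BJ'$. The last term in \eqref{eq:y} does not depend on $\omega$, so by
\eqref{eq:bdF} and Gronwall's lemma, $\by'_s$ is an $M$-Lipschitz map from
$\omega$ to $(\R^N,\|\cdot\|)$. Let $\Psi:\R^N\to\R^N$ be smooth, with $\Psi$ and
$D\Psi$ of polynomial growth. Applying the Gaussian Poincar\'e inequality to each
coordinate of $\Psi(\by_s')$ and summing, we get
\begin{equation}\label{eq:poinc}
\En\big|\Psi(\by'_s)-\En\Psi(\by'_s)\big|^2\le\frac MN\,\En\|D\Psi(\by'_s)\|^2 .
\end{equation}
By linearity in the couplings,
\[
F_\BJ(\bn_s+\by_s)-F_{\BJ'}(\bn_s+\by'_s)
=\big[F_\BJ(\bn_s+\by_s)-F_\BJ(\bn_s+\by'_s)\big]+F_\BA(\bn_s+\by'_s).
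\]
In \eqref{eq:y} this difference appears with its mean removed. After centering,
the bracket has $L^2(\Pn)$ norm at most $M(\En|\by_s-\by'_s|^2)^{1/2}$. By
\eqref{eq:poinc} and the second bound in \eqref{eq:bdF}, the centered last term
has $L^2(\Pn)$ norm at most $M\|\BA\|/N$. Gronwall's lemma thus gives
\begin{equation}\label{eq:ylip}
\sup_{s\le T}\big(\En|\by_s-\by'_s|^2\big)^{1/2}\le\frac MN\|\BA\| ,
\end{equation}
which proves the claim for $\Delta$ and $\chi$.

By \eqref{eq:bdK} and \eqref{eq:ylip}, replacing $\by$ with $\by'$ in the
definitions of $\bg_{\BJ,\theta}$ and $\cE_{\BJ,\theta}$ changes them by at most
$M\|\BA\|/N$. What remains of $(\bg_{\BJ,\theta}-\bg_{\BJ',\theta})\cdot\bv$, for
$\bv\in\SN$, and of $\cE_{\BJ,\theta}-\cE_{\BJ',\theta}$ is
\[
\frac1N\big[\En P(\bn_s+\by'_s)-P(\bn_s)\big]
=\int_0^1\En\big[\nabla P(\bn_s+\tau\by'_s)\cdot\by'_s\big]d\tau,
\]
with $P=\partial_\bv H_\BA$ and $P=H_\BA$, respectively. Since
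$\En\by'_s=\mathbf 0$, we may subtract from $\nabla P(\bn_s+\tau\by'_s)$ its
mean. In both cases $\|\nabla^2P(\bn_s+\tau\by_s')\|\le MN^{-1/2}\|\BA\|W^d$ by
\eqref{eq:bdA}. So Cauchy--Schwarz and \eqref{eq:poinc} bound the integrand by
$M\|\BA\|/N$.
\end{proof}

Let $S$ be $\Delta$, $\chi$, $\cE$, or $\bg\cdot\bv$ for some $\bv\in\SN$. By Lemma
\ref{lem:lip}, the map $\BJ\mapsto S_{\Pi\BJ,\theta}$ is $(M/N)$-Lipschitz.
Gaussian concentration then gives, for fixed $\theta$, fixed times and all
$\lambda>0$,
\begin{equation}\label{eq:N2}
\PP\big(|S_{\Pi\BJ,\theta}-\bar S_\theta|>\lambda\big)\le2e^{-N^2\lambda^2/M}.
\end{equation}
Gronwall's lemma applied to \eqref{eq:y} shows that $\theta\mapsto\by_s$ is
$M$-Lipschitz into $L^2(\Pn)$, and clearly $\En|\by_s-\by_t|^2\le M|s-t|$. By
\eqref{eq:bdK}, the statistics \eqref{eq:stats} and their averages are therefore
$M$-Lipschitz in $\theta$ and H\"older-$\frac12$ in time, with constant $M$.

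For $\varepsilon\le1$, the set $\Theta$ has an $\varepsilon$-net of cardinality at
most $e^{MN/\varepsilon}$. Indeed, approximate $\bn$ at the multiples of a time
step of order $\varepsilon$. There are $(M/\varepsilon)^N$ choices at time zero.
Each later value is within $M\varepsilon$ of the previous one, which leaves $M^N$
choices per step. The same count with $N=1$ handles $\gamma$ and $\rho$.

Take such a net for $\varepsilon=N^{-1/3}$, a time grid of mesh $1/N$, and a
$\frac12$-net of $\SN$ with at most $5^N$ points. Over the last net, the maximum
of $\bx\cdot\bv$ is at least $|\bx|/2$ for every $\bx$. Altogether there are at
most $e^{MN^{4/3}}$ choices. By \eqref{eq:N2} with $\lambda=M'N^{-1/3}$ and $M'$ a
large constant, with probability at least $1-e^{-N^{4/3}}$ all the corresponding
deviations are at most $\lambda$. Let $\Omega_N$ be the intersection of this
event with $\cK$. The preceding continuity estimates extend the bound to all
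$\theta$ and all times. \qed

\subsection{Proof of Proposition \ref{prop:avg}}
Here $\theta$ is deterministic and is dropped from the notation. The process
$\by$ and the functions $F=F_{\Pi\BJ}$, $H_{\Pi\BJ}$ are evaluated at $\Pi\BJ$.
We write $\Eb:=\E\En$, and $a\simeq b$ for $a=b+O(N^{-1/2})$. The plan is to
integrate by parts in $\BJ$. To make the derivative explicit, we first replace
the centering in \eqref{eq:y} by a simpler term.

\smallskip\noindent\emph{Step 1: an auxiliary process.}
The variable $|\bn_s+\by_s|^2$ is tame in $\omega$. Its $\Pn$-mean is
$|\bn_s|^2+\Delta_{\Pi\BJ}(s,s)$, which has variance at most $M/N^2$ by Lemma
\ref{lem:lip}. So \eqref{eq:adm} and Chebyshev's inequality give
\begin{equation}\label{eq:inside}
\Eb\,\mathbf 1_{\{|\bn_s+\by_s|>r_1\}}\le M/N .
\end{equation}
Each coordinate of $\bg_{\Pi\BJ}(s)$ is $MN^{-1/2}$-Lipschitz in $\BJ$ by Lemma
\ref{lem:lip}, whence $\E|\bg_{\Pi\BJ}(s)-\bar\bg(s)|^2\le M/N$. As
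$F=-\beta\nabla H_{\Pi\BJ}$ on $\{|\bx|\le r_1\}$, it follows from this,
\eqref{eq:inside} and Cauchy--Schwarz that
\[
\mathbf d_s:=\En F(\bn_s+\by_s)-F(\bn_s)+\beta\bar\bg(s)
\qquad\text{satisfies}\qquad\E|\mathbf d_s|^2\le M/N .
\]
Define $\hx_t:=\bn_t+\hy_t$, where
\begin{equation}\label{eq:yhat}
\hy_t=\rho\bxi+\BB_t+\int_0^t\big\{-\gamma(s)\hy_s+F(\hx_s)-F(\bn_s)
+\beta\bar\bg(s)\big\}ds .
\end{equation}
By Gronwall's lemma $|\hx_t|\le MW$, the map $(\BJ,\omega)\mapsto\hx_t$ is
$M$-Lipschitz into $(\R^N,\|\cdot\|)$, and
\begin{equation}\label{eq:close}
\sup_{t\le T}|\hy_t-\by_t|\le M\int_0^T|\mathbf d_s|\,ds .
\end{equation}
The right side of \eqref{eq:close} does not depend on $\omega$ and has $L^2$ norm
$O(N^{-1/2})$. We use test vectors $\ba$ of three kinds:
\[
\text{(i) }\ba=\bv\in\SN\text{ non-random},\qquad
\text{(ii) }\ba=\hy_t,\qquad
\text{(iii) }\ba=\delta^{-1/2}(\BB_{t+\delta}-\BB_t),
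\]
where $0<\delta\le T-t$ in (iii). The inner products among $\hx_s,\bn_u$ and $\ba$
are tame in $(\BJ,\omega)$. In case (iii) this holds with $W+|\ba|$ in place of
$W$, and $\ba$ is a standard Gaussian vector, so all constants are uniform in
$\delta$. By \eqref{eq:tame}, \eqref{eq:close} and $\En\by_s=\mathbf 0$, up to
errors of norm $O(N^{-1/2})$ in $L^2(\Eb)$,
\begin{equation}\label{eq:selfav}
\hx_s\cdot\hx_u=\bar C(s,u),\quad\hx_s\cdot\bn_u=\bar Q(s,u),\quad
\hx_u\cdot\ba=\Eb[\hx_u\cdot\ba],\quad\bn_u\cdot\ba=\Eb[\bn_u\cdot\ba].
\end{equation}
In particular, \eqref{eq:inside} holds for $\hx_s$ as well.

\smallskip\noindent\emph{Step 2: integration by parts.}
Let $U(s,u)$, $u\le s$, be the matrix solution of
\[
\partial_sU(s,u)=\big[-\gamma(s)I+DF(\hx_s)\big]U(s,u),\qquad U(u,u)=I .
\]
The operator norms of $U$, $\partial_sU$ and $\partial_uU$ are at most $M$. With
$\tr:=N^{-1}\operatorname{Trace}$, set $\bar R(s,u):=\Eb\tr U(s,u)$ for $u\le s$,
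and $\bar R(s,u):=0$ for $u>s$. Then $\bar R$ is bounded by $M$ and is
$M$-Lipschitz on $\{u\le s\}$. A shift of $\BB$ by $\int_0^\cdot\mathbf k_udu$
changes $\hy_s$, to first order, by $\int_0^sU(s,u)\mathbf k_udu$. Gaussian
integration by parts in $\BB$ therefore gives
\begin{equation}\label{eq:resp}
\Eb[\hy_s\cdot\BB_t]=\int_0^t\bar R(s,u)du ,
\end{equation}
which together with \eqref{eq:close} proves \eqref{eq:chibar}.

Write $H_\BJ=\sum_\alpha J_\alpha h_\alpha$, so that
$\sum_\alpha h_\alpha(\bx)h_\alpha(\bx')=N\nu(\bx\cdot\bx')$. Differentiating this
identity, we find for any matrix $U$ and vector $\ba$, with the derivatives of
$\nu$ evaluated at $\bx\cdot\bx'$, that
\begin{align}
\sum_\alpha\nabla h_\alpha(\bx)\cdot U\nabla h_\alpha(\bx')
&=\nu'\tr U+\frac{\nu''}N\,\bx'\cdot U\bx,\label{eq:k1}\\
\sum_\alpha\ba\cdot\nabla^2h_\alpha(\bx)U\nabla h_\alpha(\bx')
&=\nu''\,(\bx'\cdot\ba)\tr U+\frac{\nu''}N\,\bx'\cdot U\ba
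+\frac{\nu'''}N(\bx'\cdot\ba)(\bx'\cdot U\bx).\label{eq:k2}
\end{align}
For $\BJ$ in the interior of $\cK$, differentiating \eqref{eq:yhat} in $J_\alpha$
gives
\begin{equation}\label{eq:dJ}
\partial_{J_\alpha}\hx_s=\partial_{J_\alpha}\hy_s
=-\beta\int_0^sU(s,u)\big[\nabla h_\alpha(\pi(\hx_u))-\nabla h_\alpha(\bn_u)\big]du .
\end{equation}
For fixed $\omega$, both $\hx_s$ and $\ba$ are bounded Lipschitz functions of
$\BJ$. Gaussian integration by parts in $\BJ$ thus yields
\begin{equation}\label{eq:ibp}
\Eb\big[\nabla H_\BJ(\hx_s)\cdot\ba\big]
=\Eb\sum_\alpha\Big\{\ba\cdot\nabla^2h_\alpha(\hx_s)\,\partial_{J_\alpha}\hx_s
+\nabla h_\alpha(\hx_s)\cdot\partial_{J_\alpha}\ba\Big\},
\end{equation}
where $\partial_{J_\alpha}\ba$ vanishes except in case (ii). The integrands have
second moments at most polynomial in $N$, while $\PP(\cK^c)\le e^{-N}$ and the
boundary of $\cK$ is a null set. So at an exponentially small cost we may replace
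$H_\BJ$ by $H_{\Pi\BJ}$ on the left, and use \eqref{eq:dJ} for all $\BJ$ on the
right.

We then apply \eqref{eq:k1} and \eqref{eq:k2} with $\bx=\hx_s$ and
$\bx'\in\{\pi(\hx_u),\bn_u\}$. The terms with a factor $1/N$ contribute $O(1/N)$.
In the others $|\tr U|\le M$, and $\tr U$ is multiplied by a polynomial in the
inner products. By \eqref{eq:inside} for $\hx$, \eqref{eq:selfav} and
Cauchy--Schwarz, we may replace $\pi(\hx_u)$ by $\hx_u$, and then each inner
product by its value in \eqref{eq:selfav}, at a cost of $O(N^{-1/2})$. The result
is
\begin{equation}\label{eq:key}
\begin{aligned}
\Eb\big[\nabla H_{\Pi\BJ}(\hx_s)\cdot\ba\big]\simeq
&-\beta\int_0^s\bar R(s,u)\Big[\nu''(\bar C(s,u))\,\Eb[\hx_u\cdot\ba]
-\nu''(\bar Q(s,u))\,\Eb[\bn_u\cdot\ba]\Big]du\\
&-\mathbf 1_{\rm(ii)}\,\beta\int_0^t\bar R(t,u)
\big[\nu'(\bar C(s,u))-\nu'(\bar Q(s,u))\big]du .
\end{aligned}
\end{equation}
The same argument, applied to
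$N^{-1}\Eb H_\BJ(\hx_s)=\Eb\sum_\alpha\nabla h_\alpha(\hx_s)\cdot\partial_{J_\alpha}\hx_s$
and using only \eqref{eq:k1}, shows that $N^{-1}\Eb H_{\Pi\BJ}(\hx_s)$ equals the
right side of \eqref{eq:Ebar} up to $O(N^{-1/2})$.

\smallskip\noindent\emph{Step 3: the equations.}
As $\Pi$ is odd, $H_{\Pi\BJ}(\bn_s)$ and $\nabla H_{\Pi\BJ}(\bn_s)$ have mean
zero. Hence \eqref{eq:close} and the last sentence of Step 2 give
\eqref{eq:Ebar}. In case (i), the left side of \eqref{eq:key} is
$\simeq\bar\bg(s)\cdot\bv$ and $\Eb[\hx_u\cdot\bv]\simeq\bn_u\cdot\bv$. The errors
are uniform in $\bv\in\SN$, so \eqref{eq:gbar} follows.

Next, It\^o's formula for \eqref{eq:y}, the independence of $\BB_s-\BB_t$ and
$\by_t$, and $\En\by_t=\mathbf 0$ give for $t\le s$ the exact identity
\[
\bar\Delta(s,t)=\rho^2+t+2\int_0^ta(\tau,\tau)d\tau+\int_t^sa(\tau,t)d\tau,\qquad
a(\tau,t):=-\gamma(\tau)\bar\Delta(\tau,t)+\Eb\big[F(\bn_\tau+\by_\tau)\cdot\by_t\big].
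\]
By \eqref{eq:inside} and \eqref{eq:close}, the last expectation is
$\simeq-\beta\,\Eb[\nabla H_{\Pi\BJ}(\hx_\tau)\cdot\hy_t]$. In case (ii) we have
$\Eb[\hx_u\cdot\ba]\simeq\bar\Delta(u,t)$ and $\Eb[\bn_u\cdot\ba]\simeq0$. Thus
\eqref{eq:key} identifies $a(\tau,t)$ with $\sA_\Delta(\tau,t)$ up to
$O(N^{-1/2})$, with $\gamma$ in place of $\mu$. This is \eqref{eq:iD}.

It remains to prove \eqref{eq:iR}. Let $\delta:=N^{-1/3}$. If $s<t+\delta$, both
sides of \eqref{eq:iR} are $1+O(\delta)$. Otherwise take $\ba$ as in case (iii).
Then $\Eb[\bn_u\cdot\ba]=0$, and by \eqref{eq:resp},
\[
\Eb[\hx_u\cdot\ba]=\Eb[\hy_u\cdot\ba]=\sqrt\delta\,R_\delta(u,t),\qquad
R_\delta(u,t):=\frac1\delta\int_t^{t+\delta}\bar R(u,\tau)d\tau .
\]
Take the inner product of \eqref{eq:yhat} at time $s$ with $\ba/\sqrt\delta$ and
apply $\Eb$. The terms $\rho\bxi$, $F(\bn_\cdot)$ and $\bar\bg$ are independent of
$\BB$ and drop out. By \eqref{eq:inside} for $\hx$ and \eqref{eq:key},
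\[
R_\delta(s,t)=1+\int_0^s\Big\{-\gamma(\tau)R_\delta(\tau,t)
+\beta^2\int_0^\tau\bar R(\tau,u)\nu''(\bar C(\tau,u))R_\delta(u,t)du\Big\}d\tau
+O\Big(\frac1{\sqrt{N\delta}}\Big).
\]
The function $R_\delta(u,t)$ is bounded by $M$, vanishes for $u\le t$, and equals
$\bar R(u,t)+O(\delta)$ for $u\ge t+\delta$. So \eqref{eq:iR} holds with an error
$O(\delta+(N\delta)^{-1/2})=O(N^{-1/3})$. \qed

\section{Bands around critical points}\label{sec:crit}

In this section constants may depend also on $\qs$.

\subsection{Proof of Theorem \ref{thm:pure}}
Fix $\BJ\in\Omega_N$ and $\bs$. By \eqref{eq:bdK}, $|E|\le M$. Here
$\sv(r)=E(r/\qs^2)^p$, and we set $V(\bx):=-N\sv(\bx\cdot\bs)$. By homogeneity
$\nabla H_\BJ(\bs)\cdot\bs=-pE$, and for all $a\in\R$,
\begin{equation}\label{eq:ray}
H_\BJ(a\bs)=V(a\bs),\qquad
\nabla H_\BJ(a\bs)=\nabla V(a\bs)+a^{p-1}\nabla_{\rm sp}H_\BJ(\bs).
\end{equation}
Let $(\bmm,R,\Delta)$ be the solution of $\mathrm{TAP}(H_\BJ)$ given by Theorem
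\ref{thm:tap} for the data \eqref{eq:band}, and let $\bmm^\perp_s$ be the
component of $\bmm_s$ orthogonal to $\bs$. Note that $\bmm_0^\perp=\mathbf 0$ and
that $\nabla V$ is parallel to $\bs$. Projecting \eqref{eq:im} and using
\eqref{eq:bdK} and \eqref{eq:ray}, we get
\[
|\bmm_s^\perp|\le M\int_0^s\Big(\eta+\sup_{u\le\tau}|\bmm_u^\perp|\Big)d\tau ,
\]
so $|\bmm^\perp_s|\le M\eta$. By \eqref{eq:ray} again, both
$|\nabla H_\BJ(\bmm_s)-\nabla V(\bmm_s)|$ and $N^{-1}|H_\BJ(\bmm_s)-V(\bmm_s)|$
are at most $M\eta$. Thus $(\bmm,R,\Delta)$ is an $M\eta$-solution of
$\mathrm{TAP}(V)$. By Proposition \ref{prop:stab}, for $\eta\le\eta_0$ it is
within $M\eta$ of the solution of $\mathrm{TAP}(V)$, and the same holds for the
associated functions $C$, $\chi$ and $H$. In view of \eqref{eq:main} with
$\bv=\bs/\qs$, it remains to identify $\mathrm{TAP}(V)$ with \eqref{eq:ds}.

The preceding Gronwall argument, now with $\eta=0$, shows that the solution of
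$\mathrm{TAP}(V)$ has $\bmm_s=q(s)\qs^{-2}\bs$, where $q(s):=\bmm_s\cdot\bs$ and
$q(0)=q_o$. Hence $Q(s,u)=q(s)q(u)/\qs^2$ and $C(0,0)=1$. Since $\nu$ is a
monomial,
\[
\nu'(Q(s,u))=\frac{\nu'(q(s))\nu'(q(u))}{\nu'(\qs^2)},\qquad
\nu''(Q(s,u))\,q(u)=\frac{\qs^2\,\nu''(q(s))\nu'(q(u))}{\nu'(\qs^2)} .
\]
With these identities and $\nabla V(\bmm_s)=-\sv'(q(s))\bs$, the inner product of
\eqref{eq:Am} with $\bs$ is the equation for $q$ in \eqref{eq:ds}. Further,
$\sA_\Delta(s,t)+q'(s)q(t)/\qs^2=\sA_C(s,t)$, which gives both equations for $C$,
and \eqref{eq:chiH} becomes the formula for $H$. So $(C,R,q,H)$ is the unique
solution of the Dembo--Subag equations. \qed

\subsection{Proof of Theorem \ref{thm:mixed}}
We follow the Kac--Rice argument of \cite[Section 5]{DS}, with two changes. The
first is an exponential bound for the conditional model, of the type obtained for
Gibbs initial conditions in \cite{DS3}. The second is a comparison of moments of
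the Hessian determinant that is valid inside the spectrum, by a regularization in
the spirit of \cite{BBM}. Fix a non-random $\bs\in\qs\SN$, and assume that
$\epsilon<1$. Constants may now depend also on $(E_\star,G_\star)$.

\begin{lem}\label{lem:cond}
There exist $\delta,c>0$ such that for all large $N$ and all allowed $(E,G)$ with
$|E-E_\star|,|G-G_\star|\le\delta$,
\[
\E\big[\Pn_{\BJ,\bs}(\err(\bs;E_\star,G_\star)>\epsilon)\,\big|\,\CP(E,G,\bs)\big]
\le e^{-cN}.
\]
\end{lem}

\begin{proof}
The conditional law of $\BJ$ is that of $\BJ_o+\bar\BJ(E,G)$. Here $\BJ_o$ is an
orthogonal projection of a standard Gaussian array, and by \eqref{eq:v},
\[
\bar J^{(p)}(E,G)=-b_p(\alpha_1+\alpha_2p)N^{-\frac{p-1}2}\bs^{\otimes p}.
\]
So $\bar\BJ$ is linear in $(E,G)$, with
$\|\bar\BJ(E,G)\|\le M\sqrt N(|E|+|G|)$. By Jensen's inequality
$\E\|\BJ_o\|_{\rm inj}\le\E\|\BJ\|_{\rm inj}$. After enlarging $M_0$, Gaussian
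concentration therefore gives $\PP(\BJ_o+\bar\BJ(E,G)\notin\cK)\le e^{-N}$ for
$\delta\le1$.

Let $\Psi(\BJ,\omega)$ be $1\wedge\err(\bs;E_\star,G_\star)$, computed with
$\Pi\BJ$ in place of $\BJ$ and with $\BX$ of \eqref{eq:X} in place of $\bx$. By
\eqref{eq:bdK}, \eqref{eq:bdA} and the Lipschitz property of $\BX$, the function
$\Psi$ is tame in $(\BJ,\omega)$. Set
$\Psi_{E,G}:=\Psi(\BJ_o+\bar\BJ(E,G),\omega)$. On $\{\BJ\in\cK\}\cap\mathcal G$,
by \eqref{eq:couple}, $\Psi$ differs from $1\wedge\err$ by at most
$MW^M|\bw-\bxi|$. Hence for each $\epsilon'>0$ this difference exceeds
$\epsilon'$ with exponentially small conditional probability, uniformly in
$(E,G)$.

By \cite[Theorem 1.1]{DS}, it follows that $\Eb\Psi_{E_\star,G_\star}\to0$. Also
$|\Psi_{E,G}-\Psi_{E_\star,G_\star}|\le MW^M\delta$. So $\Eb\Psi_{E,G}\le\epsilon/4$
for $\delta$ small and $N$ large. Applying \eqref{eq:tame} with $k$ a small
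multiple of $N$, we see that $\Psi_{E,G}>\epsilon/2$ has exponentially small
probability. Taking $\epsilon'=\epsilon/2$ completes the proof.
\end{proof}

Let $\mathcal H$ be the Hessian at $\bs$ of the restriction of $H_\BJ$ to
$\qs\SN$. Given $\CP(E,G,\bs)$, it has the law of
$\sqrt{\nu''(\qs^2)(N-1)/N}\,\mathbf M+GI$, where $\mathbf M$ is an
$(N-1)$-dimensional GOE matrix with off-diagonal variance $1/(N-1)$ (see
\cite[Section 5]{DS}).

\begin{lem}\label{lem:det}
Under this law, uniformly in $G\in\R$, we have that
$(\E\,|\det\mathcal H|^2)^{1/2}\le e^{MN^{2/3}}\,\E|\det\mathcal H|$.
\end{lem}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $\mathcal H$. Set $S:=\sum_i\log|\lambda_i|$
and $S_\eta:=\sum_i\log(|\lambda_i|\vee\eta)\ge S$. By the Hoffman--Wielandt
inequality, $S_\eta$ is an $(M/\eta)$-Lipschitz function of the standard Gaussian
variables that make up $\mathbf M$. Thus
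$\E e^{2S}\le\exp(2\E S_\eta+M\eta^{-2})$. The Wegner estimate of \cite{APSSS}
states that the mean number of eigenvalues of $\mathbf M$ in any interval is at
most $MN$ times its length. Hence
\[
\E[S_\eta-S]=\int_0^\eta\E\#\{i:|\lambda_i|\le t\}\,\frac{dt}t\le MN\eta .
\]
Since $\E e^S\ge e^{\E S}$, the choice $\eta=N^{-1/3}$ gives the claim.
\end{proof}

Let $g(\BJ,\bs)\in[0,1]$ be a Borel function that is invariant under simultaneous
rotations of $\BJ$ and $\bs$. The Kac--Rice formula reads
\begin{equation}\label{eq:KR}
\E\sum_{\bs'\in\Crt(I,I')}g(\BJ,\bs')
=c_N\int_{I\times I'}\E\big[\,|\det\mathcal H|\,g(\BJ,\bs)\,\big|\,\CP(E,G,\bs)\big]
\,d\varrho(E,G).
\end{equation}
Here $c_N$ is the volume of $\qs\SN$ times the density of
$\nabla_{\rm sp}H_\BJ(\bs)$ at zero, and $\varrho$ is the law of
$(-H_\BJ(\bs)/N,-\nabla H_\BJ(\bs)\cdot\bs/\qs^2)$, a pair which is allowed and is
independent of $\nabla_{\rm sp}H_\BJ(\bs)$. Indeed, for bounded continuous
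weights the Kac--Rice formula is \cite[Theorem 6.4]{AW}. Its two sides define
finite measures in $(\BJ,\bs')$, so it extends to Borel weights, and
\eqref{eq:KR} follows by rotation invariance.

Take $g=\Pn_{\BJ,\bs}(\err(\bs;E_\star,G_\star)>\epsilon)$. By Cauchy--Schwarz,
the inequality $g^2\le g$, and Lemmas \ref{lem:cond} and \ref{lem:det}, the
integrand in \eqref{eq:KR} is at most $e^{MN^{2/3}-cN/2}$ times its value for
$g\equiv1$. This proves \eqref{eq:mixed}, with a smaller $c$. \qed

\subsection{Proof of Proposition \ref{prop:ex}}
By Chen and Sen \cite[Proposition 2]{CS}, if $\nu'(1)<\nu''(1)$ and
$\psi:=(\nu'')^{-1/2}$ is concave on $(0,1]$, then almost surely
\begin{equation}\label{eq:GS}
\lim_{N\to\infty}\frac1N\max_{\bx\in\SN}\{-H_\BJ(\bx)\}=\int_0^1\sqrt{\nu''(r)}\,dr .
\end{equation}
The sign of $\psi''$ is that of $3(\nu''')^2-2\nu''\nu''''$. For our mixture, on
$[0,1]$ we have $\nu''\ge2$, $0\le\nu'''\le0.144$ and $\nu''''\ge0.024$. So
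$\psi''<0$ on $[0,1]$, and \eqref{eq:GS} holds for all $(b_2,b_4,b_6)$ in a
neighborhood of the given coefficients.

Write $H_\BJ=\sum_pb_pH^{(p)}_\BJ$. The normalized maximum in \eqref{eq:GS} is
convex in $(b_2,b_4,b_6)$, with subgradient $(-H^{(p)}_\BJ(\bs)/N)_p$, and its
limit is differentiable. Consequently,
\[
-\frac{b_p}NH_\BJ^{(p)}(\bs)\longrightarrow b_p^2e_p,\qquad
e_p:=\int_0^1p(p-1)r^{p-2}\psi(r)\,dr,\qquad p=2,4,6 .
\]
Hence $-H_\BJ(r\bs)/N\to\mathsf u(r):=\sum_pb_p^2e_pr^p$. Also
$(E_N,G_N)\to(\mathsf u(1),\mathsf u'(1))$, so the polynomial \eqref{eq:v} for
$(E_N,G_N)$ converges to a polynomial $\sv$ of the same form. Since
$r^2(1-r^2)^2$ has double zeros at $0$ and $1$, integrating by parts twice gives
\[
e_2-2e_4+e_6=\int_0^1r^2(1-r^2)^2\psi''(r)\,dr<0 .
\]
Thus $e_p$ is not affine in $p$, so $\mathsf u\ne\sv$, and we can fix
$q_o\in(0,1)$ with $2\epsilon:=|\mathsf u(q_o)-\sv(q_o)|>0$. By Theorem
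\ref{thm:tap} at $s=0$, we have $H_N(0)\to\mathsf u(q_o)$ in probability. On the
other hand, the value $H(0)$ in \eqref{eq:ds} tends to $\sv(q_o)$. \qed

\begin{thebibliography}{99}

\bibitem{APSSS} M. Aizenman, R. Peled, J. Schenker, M. Shamis and S. Sodin.
Matrix regularizing effects of Gaussian perturbations.
\emph{Commun. Contemp. Math.} 19 (2017), 1750028.

\bibitem{AW} J.-M. Aza\"is and M. Wschebor.
\emph{Level sets and extrema of random processes and fields}. Wiley, 2009.

\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna.
Exponential growth of random determinants beyond invariance.
\emph{Probab. Math. Phys.} 3 (2022).

\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet.
Cugliandolo--Kurchan equations for dynamics of spin-glasses.
\emph{Probab. Theory Related Fields} 136 (2006).

\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath.
Bounding flows for spherical spin glass dynamics.
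\emph{Comm. Math. Phys.} 373 (2020).

\bibitem{BSZ} G. Ben Arous, E. Subag and O. Zeitouni.
Geometry and temperature chaos in mixed spherical spin glasses at low
temperature: the perturbative regime. \emph{Comm. Pure Appl. Math.} 73 (2020).

\bibitem{Bi} G. Biroli. Dynamical TAP approach to mean field glassy systems.
\emph{J. Phys. A} 32 (1999). arXiv:cond-mat/9909415.

\bibitem{CPS} W.-K. Chen, D. Panchenko and E. Subag.
Generalized TAP free energy. \emph{Comm. Pure Appl. Math.} 76 (2023).

\bibitem{CS} W.-K. Chen and A. Sen. Parisi formula, disorder chaos and
fluctuation for the ground state energy in the spherical mixed $p$-spin models.
\emph{Comm. Math. Phys.} 350 (2017).

\bibitem{CHS} A. Crisanti, H. Horner and H.-J. Sommers.
The spherical $p$-spin interaction spin-glass model: the dynamics.
\emph{Z. Phys. B} 92 (1993).

\bibitem{CK} L. F. Cugliandolo and J. Kurchan. Analytical solution of the
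off-equilibrium dynamics of a long-range spin-glass model.
\emph{Phys. Rev. Lett.} 71 (1993).

\bibitem{DS} A. Dembo and E. Subag. Dynamics for spherical spin glasses: disorder
dependent initial conditions. \emph{J. Stat. Phys.} 181 (2020). arXiv:1908.01126.

\bibitem{DS2} A. Dembo and E. Subag. Disordered Gibbs measures and Gaussian
conditioning. arXiv:2409.19453.

\bibitem{DS3} A. Dembo and E. Subag. Dynamics for spherical spin glasses: Gibbs
distributed initial conditions. arXiv:2503.23342.

\bibitem{Pi} G. Pisier. Probabilistic methods in the geometry of Banach spaces.
In \emph{Probability and analysis}, Lecture Notes in Math. 1206, Springer, 1986.

\bibitem{Su} E. Subag. The complexity of spherical $p$-spin models: a second
moment approach. \emph{Ann. Probab.} 45 (2017).

\bibitem{Su2} E. Subag. Free energy landscapes in spherical spin glasses.
\emph{Duke Math. J.} 173 (2024). arXiv:1804.10576.

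\bibitem{SZ} E. Subag and O. Zeitouni. Concentration of the complexity of
spherical pure $p$-spin models at arbitrary energies.
\emph{J. Math. Phys.} 62 (2021).

\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer.
Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.} 35 (1977).

\end{thebibliography}

\end{document}
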